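# The Price of Densification: Time–Space Tradeoffs for Data-Aware Embeddings into $\ell_p$, $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $n$ points in $d$-dimensional Euclidean space can be mapped into $\ell_p^k$, for $1\le p\le2$ and $k=O(\varepsilon^{-2}\log n)$, with all distances preserved within a factor $1\pm\varepsilon$. The fast Johnson–Lindenstrauss transform does this by densifying each vector in working memory. We ask what happens when memory is scarce. The algorithm has read-only input, write-only output and $S$ bits of storage. It may be randomized and nonlinear, and it may tailor its embedding to the data.

Suppose that $\varepsilon$ lies between $d^{-1/2}$ and a small constant, that $n\ge d^6$, and that $\log n\le S\le\varepsilon^{-2}$. For each fixed $p<2$ we prove that the running time is $\Omega(nd/(\varepsilon^2S))$, however large the target dimension. For $p=2$ and $k$ below a small constant times $d$, we prove a bound of $\Omega(nd/(\varepsilon^2\sqrt{kS}))$. At the Johnson–Lindenstrauss dimension, random linear maps with a read-only description match both bounds up to powers of $\log n$. In this range, looking at the data buys almost nothing, and a Euclidean target allows a square-root saving that no $p<2$ allows.

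## 1. INTRODUCTION

Dimension reduction is usually the first step of a longer computation, and it is the one step that has to touch all of the raw data. Ailon and Chazelle [3] made it fast with their transform FJLT. It spreads a vector's mass over all coordinates with a randomized Fourier transform and then applies a sparse matrix. The image may be measured in $\ell_2$ or in $\ell_1$, and the $\ell_1$ version is the one they use for nearest neighbor searching. Their article ends by asking for a lower bound on the cost of such a mapping in terms of $n$, $d$ and $\varepsilon$.

They pose the question for linear circuits, where superlinear lower bounds are notoriously hard to prove. Such a bound would also leave the underlying problem open. An algorithm that is handed $n$ points need not be linear or oblivious. It could study the points and design an embedding for them alone.

We prove lower bounds that cover all such algorithms, at the price of limiting their memory. The input is an $n\times d$ array of integers with rows $x_1,\dots,x_n$. The output is an $n\times k$ array of reals with rows $y_1,\dots,y_n$. It is an *$\varepsilon$-embedding into $\ell_p^k$* if, for all $a,b$,
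$$(1-\varepsilon)\|x_a-x_b\|_2\le\|y_a-y_b\|_p\le(1+\varepsilon)\|x_a-x_b\|_2 .$$

Our model is the branching program. A program with *time* $T$ and *space* $S$ takes $T$ steps and has $2^S$ states. The step number and the state determine an action: read one input entry, write one real number into one output entry, or do nothing. The next state is an arbitrary function of the step number, the state and the value read, if any. A run *succeeds* if it writes each output entry exactly once and produces an $\varepsilon$-embedding. A randomized algorithm is a distribution over programs.

Arithmetic, random bits and tables that do not depend on the input are all free. Reads and writes may occur in any order, chosen adaptively. Logarithms in our bounds are binary, and $\tilde O$, $\tilde\Theta$ hide powers of $\log n$.

**Theorem 1.** *For every $p\in[1,2]$ there are $c,\varepsilon_0>0$ with the following property. Let*
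$$d^{-1/2}\le\varepsilon\le\varepsilon_0,\qquad n\ge d^6,\qquad \log n\le S\le\varepsilon^{-2}.\tag{1}$$
*Suppose that a randomized algorithm with time $T$ and space $S$ succeeds with probability at least $2/3$ on every input with entries of absolute value at most $d$.*

1. *If $p<2$, then $T\ge c\,\dfrac{nd}{\varepsilon^2S}$, for every target dimension $k$.*
2. *If $p=2$ and $k\le cd$, then $T\ge c\,\dfrac{nd}{\varepsilon^2\sqrt{kS}}$.*

**Theorem 2.** *Let $p\in[1,2]$, $n\ge d$, $d^{-1/2}\le\varepsilon\le1/2$ and $S\ge C\log n$, where $C$ is a large absolute constant. There is a random linear map into $\ell_p^k$, with $k=O(\varepsilon^{-2}\log n)$, that is an $\varepsilon$-embedding of any given $n$ points with probability at least $2/3$. Given a read-only description of the map, a word RAM with $S$ bits of working memory applies it to $n$ points with $O(\log n)$-bit integer coordinates in time*
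$$\tilde O\Big(nd+\frac{nd}{\varepsilon^2S}\Big)\quad\text{if }p<2,\qquad\qquad \tilde O\Big(nd+\frac{nd}{\varepsilon\sqrt S}\Big)\quad\text{if }p=2 .$$

Where both theorems apply, the cost of reaching the dimension of Theorem 2 is therefore
$$\tilde\Theta\big(nd\cdot k/S\big)\quad\text{for }1\le p<2,\qquad\qquad\tilde\Theta\big(nd\cdot\sqrt{k/S}\big)\quad\text{for }p=2 .$$
Near-linear time requires about enough memory to hold one output point. With logarithmic memory and $p<2$, multiplication by a dense Gaussian matrix is optimal up to logarithmic factors.

The lower bounds concern small distortion, and they say nothing for fixed $\varepsilon$ and growing $n$. They do not settle the question of [3] for circuits with unlimited memory.

### 1.1. A brief history of the search for lower bounds

The dimension $O(\varepsilon^{-2}\log n)$ comes from Johnson and Lindenstrauss [13]. Larsen and Nelson [15] proved it optimal over a wide range of parameters, even for nonlinear, data-aware embeddings.

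The lower bounds on computation are less general. Kane and Nelson [14] showed that $O(\varepsilon^{-1}\log n)$ nonzeros per column suffice for a Euclidean target. Nelson and Nguyen [17] showed that this is nearly the best a matrix can do. Fandina, Høgsgaard and Larsen [10] proved lower bounds for linear circuits with bounded coefficients whose output is scaled down at the end. Ailon [2] proved a lower bound for well-conditioned computations of the Fourier transform. Each of these lower bounds restricts the form of the algorithm. We know of no earlier superlinear bound that covers data-aware algorithms.

Memory has been studied on the algorithmic side. Jain et al. [12] give a fast transform that needs only a constant number of extra registers. It works by overwriting its input, which our model forbids.

Our proof follows the plan of Borodin and Cook [5]: cut a computation into stages and show that each makes little progress. Yesha [21] and Abrahamson [1] carried out this plan for exact Fourier transforms and matrix–vector products; see also [4]. In their problems the input determines the correct output. Here there is no prescribed matrix, the answer is approximate, and the algorithm chooses among many correct outputs. That freedom can make a real difference. Some good error-correcting codes, for example, can be encoded in almost linear time and polylogarithmic space [9].

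### 1.2. The landmark technique

Our input consists of a few fixed *landmarks*, which include the points $\pm e_j$, and many random sparse *test points*. Apart from two distant landmarks, this is essentially the configuration of [15]. The images of the points $\pm e_j$ define a matrix $\Phi$. Distances to these points force the image of a typical test point $z$ to correlate with $\Phi z$. So even a nonlinear algorithm must approximate a matrix–vector product.

A stage that writes some coordinates of an image can use the entries it has just read and the $S$ bits it inherited. We show that the inherited bits are worth little. The worth of the entries depends on $p$. When $p<2$, the two distant landmarks force $\Phi$ to be dense, and a stage must read a constant fraction of a point to make progress. When $p=2$, we know only that the columns of $\Phi$ are nearly orthogonal, and this weaker constraint produces the square root.

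The remaining difficulty is that the algorithm may choose $\Phi$ after looking at the test points. A description of $\Phi$ is far longer than $S$ bits, so a single stage cannot pay for it. We instead find many stages that do not interfere with one another, and pay for $\Phi$ once for all of them. The greedy selection of these stages resembles the one that Gennaro and Trevisan [11] use against inverting a permutation with advice.

## 2. THE DETAILS OF THE LOWER BOUND

### 2.1. Constructing the input

Fix the constants
$$\eta=1/300,\qquad\theta=\eta/16,\qquad K=8/\theta,\qquad\delta=\eta/(8K).$$
Next choose a small absolute constant $\gamma\le1/2$. If $p<2$, choose a positive integer $R$ with $3R^{p-2}\le\eta/16$. If $p=2$, put $R=1$. The constants $c$ and $\varepsilon_0$ are chosen last. The letter $C$ denotes absolute constants that do not depend on these choices.

Put
$$r=\lfloor\gamma/\varepsilon\rfloor,\qquad s=r^2,\qquad\rho=s/d .$$
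Then $\gamma^2/4\le\varepsilon^2s\le\gamma^2$ and $\rho\le1/4$. By taking $\varepsilon_0$ small, we may assume that $s$ and $d$ exceed any given constant.

The landmarks are the origin, the $2d$ *axis points* $\pm re_j$, and the two *poles* $\pm Rre_1$. The other $n'=n-2d-3$ rows are the test points $x_1,\dots,x_{n'}$. Their entries are independent, and each is $0$ with probability $1-\rho$ and $\pm1$ with probability $\rho/2$ each.

Call a run *good* if it writes every output entry exactly once and preserves, within $1\pm\varepsilon$, every distance that involves a landmark.

**The Tradeoff Lemma.** *Assume (1), and assume $k\le cd$ if $p=2$. Consider a deterministic program with space $S$ whose time is below the bound in Theorem 1. Its run on the random input is good with probability at most $1/2$.*

Theorem 1 follows by averaging over the random bits of the algorithm.

### 2.2. Showing that the input is hard

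Divide all inputs and outputs by $r$. The axis points become $\pm e_j$, the poles become $\pm Re_1$, and the test points become $z_a=x_a/r$. Write $f(z)$ for the image that a run assigns to the row $z$, and let $\nu_a=\|z_a\|_2^2$. Call the input *regular* if
$$\frac1{n'}\sum_a(\nu_a-1)^2\le\frac1{40}\qquad\text{and}\qquad\frac1{n'}\sum_az_az_a^{T}\preceq\Big(1+\frac1d\Big)\frac Id .$$
We have $\mathbf E(\nu_a-1)^2\le1/s$ and $\mathbf E\|\frac1{n'}\sum_az_az_a^T-I/d\|_F^2\le2/n'$. By Markov's inequality, the input is regular with probability at least $1-40/s-2d^4/n'\ge0.9$.

**The hidden matrix.** By Schoenberg's theorem [19], there are a real Hilbert space $\mathcal H$ and a map $\xi:\mathbb R\to\mathcal H$ with $\|\xi(u)-\xi(v)\|^2=|u-v|^p$. For $p=2$ we take $\mathcal H=\mathbb R$ and $\xi(u)=u$. Applied to each coordinate, $\xi$ gives a map $\Xi:\mathbb R^k\to\mathcal H^k$ with $\|\Xi(y)-\Xi(y')\|^2=\|y-y'\|_p^p$.

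The *frame* of a run is the list of images of the origin and the axis points. Define a linear map $\Phi:\mathbb R^d\to\mathcal H^k$ and vectors $Y_a\in\mathcal H^k$ by
$$\Phi e_j=\tfrac12\big(\Xi(f(e_j))-\Xi(f(-e_j))\big),\qquad Y_a=\Xi(f(z_a))-\Xi(f(0)).$$
We regard $\Phi$ as a $k\times d$ matrix with entries in $\mathcal H$. Its restriction to rows $I$ is $\Phi_I$, and its restriction to rows $I$ and columns $J$ is $\Phi_{I,J}$. Once the frame is given, coordinate $i$ of $Y_a$ depends only on coordinate $i$ of $f(z_a)$.

**Lemma 1.** *In a good run on a regular input,*
$$\|\Phi e_j\|^2\le2,\qquad|\langle\Phi e_i,\Phi e_j\rangle|\le C\varepsilon\ \ (i\ne j),\qquad\|\Phi^*\Phi\|_F^2\le C\varepsilon^2d^2,\tag{2}$$
*and*
$$\sum_a\Big\|\frac r{20}Y_a-\Phi x_a\Big\|^2\le n'\big(\rho\|\Phi\|_F^2-\eta s\big).\tag{3}$$

*Proof:* Let $D(z,z')=\|f(z)-f(z')\|_p^p$. If one of the two points is a landmark, then $D(z,z')=(1\pm3\varepsilon)\|z-z'\|_2^p$. We use the identity
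$$2\langle u-u',v-v'\rangle=\|u-v'\|^2+\|u'-v\|^2-\|u-v\|^2-\|u'-v'\|^2 .$$
We have $\|\Phi e_j\|^2=D(e_j,-e_j)/4\le2$. The four distances between $\pm e_i$ and $\pm e_j$ are equal, so the identity gives the second bound in (2). The third follows from the first two, because $\varepsilon^2d\ge1$.

The identity also gives
$$4\langle Y_a,\Phi e_j\rangle=D(z_a,-e_j)-D(z_a,e_j)+D(0,e_j)-D(0,-e_j).$$
Suppose that $x_{aj}\neq0$. Up to an error of $C\varepsilon(1+\nu_a)$, the right side is $x_{aj}$ times
$$(\nu_a+1+2/r)^{p/2}-(\nu_a+1-2/r)^{p/2}.$$
This difference is nonnegative. It is at least $1/r$ when $|\nu_a-1|\le1/2$, since the derivative of $u^{p/2}$ is at least $1/4$ on $(0,4]$. Summing over the $\nu_as$ nonzero entries of $x_a$, we get
$$\langle Y_a,\Phi z_a\rangle\ge\tfrac18\,\mathbf 1\big[|\nu_a-1|\le\tfrac12\big]-C\gamma\,\nu_a(1+\nu_a).$$

By regularity, the indicator equals $1$ for at least $0.9n'$ points. Also, the averages of $\nu_a$ and $\nu_a(1+\nu_a)$ are at most $1.2$ and $3$. For small $\gamma$, the average of $\langle Y_a,\Phi z_a\rangle$ is therefore at least $1/10$. The average of $\|Y_a\|^2=D(z_a,0)$ is at most $2$. By the second regularity condition, the average of $\|\Phi z_a\|^2$ is at most $\|\Phi\|_F^2/d+2/d$. So the average of $\|Y_a/20-\Phi z_a\|^2$ is at most
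$$\frac1{200}-\frac1{100}+\frac{\|\Phi\|_F^2}{d}+\frac2d\le\frac{\|\Phi\|_F^2}{d}-\eta .$$
Multiplying by $n's$ gives (3). ∎

The vector $0$ approximates $\Phi x_a$ with expected squared error $\rho\|\Phi\|_F^2$ when $\Phi$ is fixed. Inequality (3) says that the program does noticeably better. The next lemma limits how much better one can do without reading $x_a$.

**Lemma 2.** *Let $B$ be a linear map from $\mathbb R^q$ to a Hilbert space, with columns $b_j$ satisfying $\|b_j\|^2\le2$. Let $x\in\mathbb R^q$ have independent entries distributed like those of a test point. For every fixed vector $v$,*
$$\mathbf E\exp\Big(\frac\theta2\Big[(1-2\theta)\rho\|B\|_F^2-\rho^2\|B^*B\|_F^2-\|v-Bx\|^2\Big]\Big)\le1 .$$

*Proof:* Project $B$ and $v$ onto the span of the left singular vectors of $B$ whose singular values lie in $(0,\rho^{-1/2}]$. This increases neither $\|v-Bx\|$ nor the column norms, and it decreases $\|B\|_F^2$ by at most $\rho\|B^*B\|_F^2$. So we may assume that the space has finite dimension and that $\rho\|B\|^2\le1$. It then suffices to prove
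$$\mathbf E\,e^{-\theta\|v-Bx\|^2/2}\le\exp\big(-\tfrac\theta2(1-2\theta)\rho\|B\|_F^2\big).$$

Let $g$ be a standard Gaussian vector, and put
$$t_j=\sqrt\theta\,\langle g,b_j\rangle,\qquad V(g)=\rho\sum_j(1-\cos t_j).$$
Write $e^{-\theta\|w\|^2/2}=\mathbf E_ge^{i\sqrt\theta\langle g,w\rangle}$ and average over $x$ first. The factors $1-\rho(1-\cos t_j)$ are nonnegative, so
$$\mathbf E\,e^{-\theta\|v-Bx\|^2/2}\le\mathbf E_g\prod_j\big(1-\rho(1-\cos t_j)\big)\le\mathbf E_g\,e^{-V}.$$

We bound the last expectation by Herbst's argument. Since $\sin^2t\le2(1-\cos t)$,
$$\|\nabla V\|^2\le\rho^2\theta\|B\|^2\sum_j\sin^2t_j\le2\theta V .$$
Let $\psi(u)=\ln\mathbf Ee^{-uV}$. The Gaussian logarithmic Sobolev inequality [6] states that $\mathrm{Ent}(F^2)\le2\,\mathbf E\|\nabla F\|^2$. For $F=e^{-uV/2}$ it gives $u\psi'-\psi\le-\theta u^2\psi'$. Thus $(1/u+\theta)\psi(u)$ is nonincreasing for $u>0$. Its limit at $0$ is $-\mathbf EV$, so $\psi(1)\le-\mathbf EV/(1+\theta)$. Finally,
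$$\mathbf EV=\rho\sum_j\big(1-e^{-\theta\|b_j\|^2/2}\big)\ge\tfrac\theta2\big(1-\tfrac\theta2\big)\rho\|B\|_F^2,$$
and $(1-\theta/2)/(1+\theta)\ge1-2\theta$. ∎

**The stages.** Cut the computation into $N=\lceil T/h\rceil$ stages of at most $h$ consecutive steps, where
$$h=\Big\lfloor\frac{\eta d}{40R^2}\Big\rfloor\ \text{ if }p<2,\qquad\qquad h=\Big\lceil d\sqrt{S/k}\,\Big\rceil\ \text{ if }p=2 .$$
We may assume that some run is good, so that $T\ge nk$. We claim that
$$N\le T\le n^2,\qquad kS\le d/\varepsilon^2,\qquad hk\le d^3,\qquad N\le\delta n's/S.\tag{4}$$
The first bound holds because $T\le nd/\varepsilon^2\le nd^2$. For $p<2$, the next two follow from $k\le T/n$ and $h\le d$. For $p=2$, they follow from $k\le d$ and $S\le\varepsilon^{-2}\le d$. In both cases $T/h\le CR^2c\,n/(\varepsilon^2S)$. This gives the last bound when $c$ is small, since $\varepsilon^{-2}\le4s/\gamma^2$ and $n's/S\ge n'\gamma^2/4$ is large.

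In a given run, let $J_{t,a}$ be the set of entries of test point $a$ that stage $t$ reads. Let $I_{t,a}$ be the set of coordinates of its image that stage $t$ writes. The quantity
$$\Lambda=\sum_{t,a}\|\Phi_{I_{t,a},J_{t,a}}\|_F^2$$
measures the part of $\Phi$ that links an output to inputs read in the same stage. The next lemma is the only place where the geometry of $p<2$ and $p=2$ differs.

**Lemma 3.** *In a good run on a regular input, $\Lambda\le\eta n'd/4$.*

*Proof:* **The case $p<2$.** We use a version of Enflo's approximate midpoint argument. Write the images of the poles as $o+v$ and $o-v$. Let $z$ be an axis point and put $u=f(z)-o$. Define
$$\tau_i(z)=|u_i-v_i|^p+|u_i+v_i|^p-2|v_i|^p .$$
By convexity, $\tau_i(z)\ge0$ and $\tau_i(z)\ge2|u_i|^p-2|v_i|^p$. In particular, $\tau_i(z)\ge|u_i|^p$ whenever $|u_i|\ge2|v_i|$. So in all cases
$$|u_i|^p\le|2v_i|^p+\tau_i(z).\tag{5}$$

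The squared distances from $z$ to the two poles sum to $2(R^2+1)$. By concavity, their $p$th powers sum to at most $2(R^2+1)^{p/2}\le2R^p+2R^{p-2}$. Also $\|v\|_p^p\ge(1-2\varepsilon)R^p$. Hence
$$\sum_i\tau_i(z)\le3R^{p-2}+10\varepsilon R^p\le\eta/8,$$
by the choice of $R$ and $\varepsilon_0$. From (5) and the inequality $|\alpha-\beta|^p\le2(|\alpha|^p+|\beta|^p)$, we obtain
$$\|\Phi_{ij}\|^2=\tfrac14|f(e_j)_i-f(-e_j)_i|^p\le|2v_i|^p+\tfrac12\big(\tau_i(e_j)+\tau_i(-e_j)\big).$$

For each test point, every row $i$ is written in exactly one stage, and that stage reads at most $h$ columns. Since $\sum_i|2v_i|^p\le5R^2$, we conclude that
$$\Lambda\le n'\big(5R^2h+\eta d/8\big)\le\eta n'd/4 .$$

**The case $p=2$.** Now $\Phi$ is a real matrix. So $\|\Phi_{I,J}\|_F^2$ is at most the sum of the $|I|$ largest eigenvalues of the Gram matrix of the columns in $J$. By (2), this Gram matrix has diagonal entries at most $2$ and an off-diagonal part of Frobenius norm at most $C\varepsilon|J|$. The inequalities of Weyl and Cauchy–Schwarz give
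$$\|\Phi_{I,J}\|_F^2\le2|I|+C\varepsilon|J|\sqrt{|I|}.$$
Let $m_t=\sum_a|I_{t,a}|$, so that $\sum_tm_t=n'k$. Using (4) and $h\le2d\sqrt{S/k}$, we find
$$\Lambda\le2n'k+C\varepsilon h\sum_t\sqrt{m_t}\le2n'k+C\varepsilon h\sqrt{Nn'k}\le(2c+C\gamma)\,n'd .$$
This is at most $\eta n'd/4$ for small $\gamma$ and $c$. ∎

**The gain of a stage.** Fix any candidate frame whose matrix $\Phi$ satisfies $\|\Phi e_j\|^2\le2$ for all $j$. A *segment* is a stage number together with a starting state. A segment can be executed on any input, whether or not the real run visits it. If it writes an entry twice, we ignore the later write.

Suppose that a segment reads the entries $J_a$ of test point $a$ and writes the coordinates $I_a$ of its image. The written values and the frame determine $(Y_a)_{I_a}$. Define the *gain* of the segment to be
$$\sum_a\Big[(1-2\theta)\rho\|\Phi_{I_a,J_a^c}\|_F^2-\rho^2\|\Phi_{I_a}^*\Phi_{I_a}\|_F^2-\Big\|\Big(\frac r{20}Y_a-\Phi x_a\Big)_{I_a}\Big\|^2\Big].$$

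**Lemma 4.** *In a good run on a regular input, the gains of the $N$ stages, taken with respect to the run's own frame, sum to at least $\eta n's/4$.*

*Proof:* For each $a$, the sets $I_{t,a}$ partition the rows. The first terms of the gains therefore sum to
$$(1-2\theta)\rho\big(n'\|\Phi\|_F^2-\Lambda\big)\ge\rho n'\|\Phi\|_F^2-4\theta n's-\rho\Lambda .$$
For each $a$, the matrices $\Phi_{I_{t,a}}^*\Phi_{I_{t,a}}$ are positive semidefinite and sum to $\Phi^*\Phi$. So their squared Frobenius norms sum to at most $\|\Phi^*\Phi\|_F^2$. By (2), the second terms subtract at most $Cn'\rho^2\varepsilon^2d^2\le C\gamma^2n's$. The third terms subtract the left side of (3). By Lemma 3, the total is at least $(\eta-4\theta-\eta/4-C\gamma^2)n's$, which is at least $\eta n's/4$ for small $\gamma$. ∎

We now show that so large a gain is unlikely, for all frames at once. A segment *touches* a test point if it reads an entry of the point or writes a coordinate of its image. A sequence of segments is *fresh*, on a given input, if none of them writes to a test point touched by an earlier one.

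**Lemma 5.** *Fix a candidate frame and $\Gamma>0$. With probability at least $1-e^{-\theta\Gamma/2}$, there is no $M\ge1$ and no fresh sequence of $M$ segments whose gains sum to at least $MKS+\Gamma$.*

*Proof:* Fix a sequence of segments and expose the input as follows. Execute the first segment, revealing the entries that it reads. Then reveal all remaining entries of the test points to which it wrote, which determines its gain. Continue with the next segment, and stop if freshness fails.

Consider the moment just after a segment has been executed, and suppose that the sequence is still fresh. For each point $a$ to which the segment wrote, the entries outside $J_a$ have not been revealed. Given everything revealed so far, these entries are independent and have their original distribution.

Apply Lemma 2 to these entries, with $B=\bigoplus_a\Phi_{I_a,J_a^c}$. The vector $v$ collects the written values and the contribution of the entries read. We have $\|B^*B\|_F^2\le\sum_a\|\Phi_{I_a}^*\Phi_{I_a}\|_F^2$, so the conditional expectation of $e^{\theta\cdot\mathrm{gain}/2}$ is at most $1$. By induction,
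$$\mathbf E\big[\mathbf 1_{\rm fresh}\,e^{\theta\cdot(\text{total gain})/2}\big]\le1 .$$

By (1) and (4), there are at most $N2^S\le2^{3S}$ segments. Since $\theta K/2=4$, Markov's inequality and a union bound give a failure probability of at most
$$e^{-\theta\Gamma/2}\sum_{M\ge1}\big(2^{3S}e^{-4S}\big)^M\le e^{-\theta\Gamma/2}.\qquad∎$$

**Proof of the Tradeoff Lemma.** Consider a good run on a regular input. Define the *excess* of a stage to be its gain minus $KS$. By Lemma 4 and (4), the excesses sum to at least
$$\eta n's/4-K\delta n's=\eta n's/8 .$$

Discard the stages whose excess is not positive. Among the rest, repeatedly select a stage of largest excess, and remove every stage that writes to a test point it touches. The selected stage is itself removed, because a stage that writes to no test point has gain $0$. A stage touches at most $h$ points, and at most $k$ stages write to each point. So each selection removes at most $hk$ stages, none with larger excess than the selected one.

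The selected stages, in order of selection, form a fresh sequence. Their excesses sum to at least
$$\frac{\eta n's}{8hk}\ge\frac{\eta n's}{8d^3}=:\Gamma .$$
Thus the unlikely event of Lemma 5 occurs for the run's own frame.

It remains to count frames. A written value is determined by a step number and a state, so it has at most $T2^S\le2^{3S}$ possibilities. A frame consists of $(2d+1)k$ values. By (4), there are at most $2^{9dkS}\le e^{9d^2/\varepsilon^2}$ frames. The probability of a good run is therefore at most
$$0.1+\exp\Big(\frac{9d^2}{\varepsilon^2}-\frac{\theta\eta\,n's}{16d^3}\Big).$$
Since $n'\ge d^6/2$ and $s\ge\gamma^2/(4\varepsilon^2)$, this is below $1/2$ for large $d$. ∎

## 3. THE DETAILS OF THE ALGORITHM

The algorithm applies the densification step of [3] to pieces of the input that fit in memory. For $p<2$ it combines the pieces with Gaussian multipliers and a second Hadamard transform, as in the Fastfood construction [16]. For $p=2$ it hashes whole pieces, much as Kane and Nelson [14] hash single coordinates.

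### 3.1. Constructing the map

Let $\lambda=\log n$. We may assume that $n$ exceeds a large constant. If $\varepsilon\ge\lambda^{-2}$, then $k=O(\lambda^5)$, and we apply a scaled dense Gaussian matrix one row at a time. Bernstein's inequality shows that this is an $\varepsilon$-embedding.

Otherwise, let $m$ be the largest power of two with
$$m\le\min\{S/(C\lambda),\ \varepsilon^{-2}\lambda^{-4}\}.$$
Pad a vector $x$ with zeros and split it into *chunks* $x^1,x^2,\dots\in\mathbb R^m$. Let $H$ be the normalized $m\times m$ Walsh–Hadamard matrix. The map consists of $L$ independent *layers*. Each layer first computes $u^j=HD_jx^j$, where the $D_j$ are independent diagonal matrices of random signs. Let $C_1$ be a large constant.

- For $p<2$, the layer outputs $y=\sqrt m\,H\sum_jG_ju^j$, where the $G_j$ are independent diagonal matrices of standard Gaussians. Set $b=1$ and $L=\lceil C_1\varepsilon^{-2}\lambda/m\rceil$.
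- For $p=2$, the layer sends each chunk independently to one of $b$ random buckets. For each bucket it outputs the sum of $D'_ju^j$ over the chunks in that bucket, where the $D'_j$ are further random sign matrices. Let $y$ be the concatenation of these sums. Set $L=\lceil C_1\lambda^3/(\varepsilon\sqrt m)\rceil$ and $b=\lceil C_1\varepsilon^{-2}\lambda/(Lm)\rceil$.

Concatenate the layers. For $p=2$, scale the result by $L^{-1/2}$. For $p<2$, scale it by $(Lm\mu_p)^{-1/p}$, where $\mu_p=\mathbf E|N(0,1)|^p$. Since $\sqrt m\le\varepsilon^{-1}\lambda^{-2}$, in both cases
$$k=Lmb=O(\varepsilon^{-2}\lambda),\qquad Lmb\ge C_1\varepsilon^{-2}\lambda,\qquad L\ge C_1\lambda^3/(\varepsilon\sqrt m).\tag{6}$$

### 3.2. Showing that the map works

Fix a unit vector $x$. For one layer, define its error to be $Z=\|y\|_p^p/(m\mu_p)-1$ if $p<2$, and $Z=\|y\|_2^2-1$ if $p=2$. The $p$th power of the norm of the final image is $1$ plus the average of the $L$ errors.

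**Lemma 6.** *We have $\mathbf EZ=0$ and $\mathbf EZ^2\le C/(mb)$. With probability at least $1-n^{-9}$, we have $|Z|\le C\lambda^2/\sqrt m$.*

*Proof:* Put $w_i=\sum_j(u^j_i)^2$, so that $\sum_iw_i=1$. We have $\mathbf E(u^j_i)^2=\|x^j\|_2^2/m$ and $\mathbf E(u^j_i)^4\le3\|x^j\|_2^4/m^2$. By Minkowski's inequality, $\mathbf Ew_i^2\le3/m^2$. Hoeffding's inequality, applied to each $u_i^j$, shows that with probability at least $1-n^{-10}$,
$$\max_iw_i\le C\lambda/m.\tag{7}$$

**The case $p<2$.** Given the signs, $y$ is distributed as $\sqrt m\,H(\sqrt{w_i}\,g_i)_i$, with $g$ a standard Gaussian vector. Its covariance matrix $\Sigma$ has unit diagonal, so $Z$ has conditional mean $0$. The function $|\cdot|^p$ is even, so its Hermite expansion has no linear term, and $\mathrm{Cov}(|y_i|^p,|y_{i'}|^p)\le C\Sigma_{ii'}^2$. Since $\|\Sigma\|_F^2=m^2\sum_iw_i^2$, we get $\mathbf EZ^2\le C/m$.

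Now assume (7), and let $A=m^{-1/p}\|y\|_p$. Because $m^{-1/p}\|\cdot\|_p\le m^{-1/2}\|\cdot\|_2$, the function $g\mapsto A$ has Lipschitz constant at most $\kappa=\sqrt{C\lambda/m}$. Gaussian concentration [6] gives $\mathrm{Var}\,A\le\kappa^2$, and it gives $|A-\mathbf EA|\le C\lambda/\sqrt m$ with probability at least $1-n^{-10}$. Moreover,
$$\mathbf EA\le(\mathbf EA^p)^{1/p}=\mu_p^{1/p}\le(\mathbf EA^2)^{1/2}\le\mathbf EA+\kappa .$$
Since $Z=A^p/\mu_p-1$, the tail bound follows.

**The case $p=2$.** Given the $D_j$ and the buckets, $Z$ is a quadratic form with zero diagonal in the signs of the $D'_j$. Its coefficients are $u^j_iu^{j'}_i$, for distinct chunks $j,j'$ in the same bucket. Hence $\mathbf EZ=0$ and
$$\mathbf EZ^2=\frac2b\sum_i\sum_{j\ne j'}\mathbf E(u_i^j)^2\,\mathbf E(u_i^{j'})^2\le\frac2{mb}.$$
Under (7), the Frobenius norm $F$ of the form satisfies $F^2\le\sum_iw_i^2\le C\lambda/m$. The Hanson–Wright inequality [18] implies that $\Pr[|Z|>tF]\le2e^{-t/C}$ for $t\ge1$. Take $t$ to be a large multiple of $\lambda$. ∎

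Replace each error by $0$ when it exceeds the bound in Lemma 6. By Cauchy–Schwarz, this changes its mean by $O(n^{-4})$. Bernstein's inequality now shows that the average error exceeds $\varepsilon/2$ in absolute value with probability at most
$$Ln^{-9}+2\exp\Big(-\frac1C\min\Big\{\varepsilon^2Lmb,\ \frac{\varepsilon L\sqrt m}{\lambda^2}\Big\}\Big).$$
By (6), this is at most $n^{-3}$ for large $C_1$. A union bound over all pairs of points proves the distortion guarantee, with $\varepsilon/2$ to spare.

**Running time.** The description of the map lists the signs, the multipliers and the chunks in each bucket. We process one bucket at a time, using one array of $m$ words for the current chunk and another for the running sum. A point costs $O(Ld\log(2m)+k)$ operations. By the choice of $m$, we have $L=\tilde O(1+\varepsilon^{-2}/S)$ for $p<2$ and $L=\tilde O(1+1/(\varepsilon\sqrt S))$ for $p=2$.

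Move all normalizations into the final scale factor. Round that factor and the Gaussian multipliers to $O(\log n)$ bits. With high probability this changes the map by at most $\varepsilon/2$ in the $\ell_2\to\ell_p$ norm. All other arithmetic is exact on $O(\log n)$-bit words. This proves Theorem 2. ∎

## 4. APPLICATIONS

### 4.1. Mapping a nearest neighbor query

The search algorithm described in [3] begins by mapping the query into $\ell_1$. The database is known in advance, and only distances to it matter. One might hope that preprocessing makes this first step cheaper.

**Corollary 1.** *Fix $p\in[1,2)$, and let $d^{-1/2}\le\varepsilon\le\varepsilon_0$ and $6\log d\le S\le\varepsilon^{-2}$. There is a database of $2d+3$ points with the following property. Suppose that randomized preprocessing of unlimited cost produces images of the database in $\ell_p^k$, together with a program of space $S$ that maps a single query. Suppose also that, for each query in $\{0,\pm1\}^d$, the images form an $\varepsilon$-embedding of the database and the query with probability at least $1-d^{-7}$. Then the program's worst-case time is at least $cd/(\varepsilon^2S)$.*

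*Proof:* Take the landmarks as the database and set $n=d^6$. Write their images, and then run the program on each test point in turn. If the program takes $T_0\ge k$ steps, the total time is at most $nT_0$. The run is good with probability at least $1-1/d$, so the Tradeoff Lemma applies. ∎

It matters here that distances are read off from a norm. Hashed sketches decoded by a median [8, 20] estimate Euclidean distances, and they can be written one counter at a time in $\tilde O(d)$ steps with $O(\log n)$ bits of memory.

### 4.2. Binary embeddings

A *binary embedding with error $\varepsilon$* maps nonzero points to $\{\pm1\}^k$ so that each normalized Hamming distance is within $\varepsilon$ of the corresponding angle divided by $\pi$. Signs of Gaussian projections give such an embedding [7].

**Corollary 2.** *Under (1), any algorithm that computes binary embeddings with error $\varepsilon$, with probability at least $2/3$ on the inputs of Theorem 1, has $TS=\Omega(nd/\varepsilon^2)$. This holds for every code length $k$.*

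*Proof:* Use the same input, leave the outputs unscaled, and put
$$Y_a=\frac{f(z_a)}{\sqrt k},\qquad\Phi e_j=\frac{f(e_j)-f(-e_j)}{2\sqrt k}.$$
Let $D$ denote the normalized Hamming distance between images. Distinct axes are at right angles, so (2) holds. Also $\|Y_a\|=1$ and $\langle Y_a,\Phi e_j\rangle=D(z_a,-e_j)-D(z_a,e_j)$.

If $x_{aj}\neq0$, this inner product is within $2\varepsilon$ of $x_{aj}\cdot\frac2\pi\arcsin(1/\|x_a\|_2)$. The factor multiplying $x_{aj}$ is nonnegative, and it is at least $1/(4r)$ when $|\nu_a-1|\le1/2$. So (3) follows as in Lemma 1.

Every entry satisfies $\Phi_{ij}^2\le1/k$, and hence $\Lambda\le n'h$. With $h=\lfloor\eta d/4\rfloor$, the conclusion of Lemma 3 holds. The rest of the proof for $p<2$ is unchanged. ∎

## 5. BEYOND THESE TRADEOFFS

For a Euclidean target, our lower bound weakens as $k$ grows, and it becomes linear when $k$ reaches $\varepsilon^{-4}/S$. We do not know whether a data-aware algorithm can really profit from the extra dimensions. We have also left open the case $p>2$, where neither Schoenberg's embedding nor the midpoint argument is available. The assumption $n\ge d^6$ mainly pays for the union bound over frames, and it would be interesting to bring $n$ close to $d$.

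Finally, our argument relies on the algorithm being unable to store a test point. Once $S$ reaches $\varepsilon^{-2}$, Theorem 2 gives time $\tilde O(nd)$, and only logarithmic factors are at stake. Deciding how many of them are needed, in the unrestricted circuit model of [3], calls for a different method.
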